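\documentclass[a4paper,11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,hyperref}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{lemma}{Lemma}[section]
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{remark}{Remark}[section]
\newcommand{\eps}{\varepsilon}
\newcommand{\PP}{\mathbf{P}}
\newcommand{\EE}{\mathbf{E}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\En}{\mathcal{E}}
\newcommand{\Lap}{\mathcal{L}}
\newcommand{\tmix}{t_{\mathsf{mix}}}
\newcommand{\thit}{t_{\mathsf{hit}}}
\newcommand{\tcov}{t_{\mathsf{cov}}}
\newcommand{\mrow}{m_{\mathsf{row}}}
\newcommand{\ms}{m^\star}
\newcommand{\pimin}{\pi_\star}
\DeclareMathOperator{\diam}{diam}
\DeclareMathOperator{\val}{val}
\DeclareMathOperator{\osc}{osc}
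\DeclareMathOperator{\Var}{Var}

\title{Instance-Optimal Testing of Identity\\ to a Reference Reversible Markov Chain}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study how long a single trajectory must be in order to decide whether its transition matrix equals a given reference, or has a row that is $\eps$-far from the reference row in total variation. For every irreducible reversible reference, every $\eps<1/2$ and every error probability $\delta\le1/10$, we determine this length up to universal constants. It is the sum of the cover time, the hitting time multiplied by $\ln(1/\delta)$, and a term determined by the stationary distribution and the iid testing complexities of the rows. Nothing is assumed about the unknown chain. The main step is to show that no tester can beat the cover time of a reversible reference. We show that this fails without reversibility, and we give bounds for all irreducible references that are tight whenever the row term dominates.
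\end{abstract}

\section{Introduction}

Testing whether iid observations on $d$ symbols follow a given distribution, or one that is $\eps$-far from it, takes $\Theta(\sqrt d/\eps^2)$ samples for the hardest reference. The way this number varies with the reference is also well understood \cite{Paninski,VV,Zhang}. Wolfer and Kontorovich \cite{WK} considered the same question for one trajectory of a $d$-state Markov chain. They proved that
\begin{equation}\label{eq:WK}
O\left(\frac1{\pimin}\max\left\{\frac{\sqrt d}{\eps^2}\ln\frac{d}{\delta\eps},\ \tmix\ln\frac{d}{\delta\pimin}\right\}\right)
\end{equation}
steps suffice, where $\pimin$ is the smallest stationary probability of the ergodic reference and $\tmix$ is its mixing time. Their lower bounds concern two specially constructed families. They do not say how long a trajectory a given reference requires, and \eqref{eq:WK} can overestimate this length by a power of $d$.

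\paragraph{Our contribution.}
For every irreducible reversible reference, we prove that the optimal length $\ms$ satisfies
\begin{equation}\label{eq:main}
\ms\ \asymp\ \mrow+\tcov+\thit\ln(1/\delta).
\end{equation}
Here $\tcov$ and $\thit$ are the cover time and the maximal hitting time of the reference, and $\mrow$, defined in \eqref{eq:row}, is the cost of supplying an iid test for each row. The constants are universal, no logarithms are suppressed, and the same $\eps$ appears on both sides. For simple random walk on a graph, $\mrow$ is an elementary function of the degrees.

The hardest part of \eqref{eq:main} is the bound $\ms\gtrsim\tcov$. A tester is not obliged to see every state: it may accept after checking that the trajectory shows no sign of avoiding one. In fact, we construct non-reversible references that can be tested in $o(\tcov)$ steps. For a reversible reference, we show that a state can always be hidden from the tester by a sequence of perturbations at decreasing scales.

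\section{Related work}

In the iid setting, Diakonikolas et al.\ \cite{DGPP} found the optimal worst-case dependence on the confidence, and Valiant and Valiant \cite{VV} began the study of bounds adapted to the reference. Unequal type I and type II errors are treated by Kim \cite{Kim} for uniform references, and in a recent preprint of Zhang \cite[Section~4]{Zhang} for general ones. Our characterization uses iid testers as black boxes, so any such result can be substituted into it.

The closest work after \cite{WK} is that of Chan, Ding and Li \cite{CDL}. They test irreducible chains within a constant multiple of the $k$-cover time, the expected time needed to visit every state $k$ times, where $k$ is an iid sample size. They show that this time is of order $\tcov+k/\pimin$ for reversible chains, and of that order up to logarithms in general. The use of cover times in this problem is due to them. Our upper bound refines theirs by giving each row its own sample size and significance level. Our main addition is a matching lower bound that holds for each fixed reversible reference and against all testers. Such a bound does not follow from estimates of the $k$-cover time: by Theorem~\ref{thm:example}, that time is not in general a lower bound for a fixed reference, even when $k=1$.

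Fried and Wolfer \cite{FWlazy} extend \eqref{eq:WK} to periodic chains by making them lazy. The papers \cite{DDG,CB,FWrev} use a spectral notion of distance and so address a different problem.

We borrow several tools from the theory of cover times. Concentration of the local time at one state relative to another goes back to Kahn, Kim, Lov\'asz and Vu \cite{KKLV}. Chaining was applied to cover times in \cite{BDNP,DLP}, and without reversibility by Lehec \cite{Lehec}. Ding, Lee and Peres \cite{DLP} characterized the cover and blanket times of reversible chains. Like them, we use Talagrand's separated trees \cite{Talagrand} and Foster's theorem. Their lower bound concerns the single event that all states are visited, and is proved through the Gaussian free field. We have to control every event a tester might use, and we do so by changes of measure.

\section{Definitions and notation}\label{sec:def}

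The state space is $[d]=\{1,\dots,d\}$ with $d\ge2$. The reference transition matrix $P$ is irreducible and has stationary distribution $\pi$. We write $\|p-q\|_{\mathsf{TV}}=\frac12\|p-q\|_1$. A stochastic matrix $M$ is \emph{$\eps$-far} from $P$ if $\max_i\|M(i,\cdot)-P(i,\cdot)\|_{\mathsf{TV}}>\eps$. Up to normalization, this is the distance of \cite{WK}. Throughout,
\[
0<\eps<1/2,\qquad 0<\delta\le1/10,
\]
and the symbols $\lesssim,\gtrsim,\asymp$ hide universal constants only.

\begin{definition}
An \emph{$(\eps,\delta)$-tester of length $m$} is a possibly randomized rule that observes $X_0,\dots,X_m$ and has the following property for every initial state. It accepts with probability at least $1-\delta$ under $P$, and it rejects with probability at least $1-\delta$ under every $\eps$-far matrix $M$. The least such $m$ is denoted by $\ms=\ms(P,\eps,\delta)$.
\end{definition}

For a distribution $p$ on $[d]$, let $n(p,\eps,\alpha,\beta)$ be the least number of iid samples for which some test rejects $p$ with probability at most $\alpha$, and accepts each $q$ with $\|q-p\|_{\mathsf{TV}}>\eps$ with probability at most $\beta$. The \emph{row complexity} is
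\begin{equation}\label{eq:row}
\mrow=\min_{\sigma}\ \max_{i\in[d]}\ \frac{n\big(P(i,\cdot),\,\eps,\,\delta/\sigma(i),\,\delta\big)}{\pi(i)},
\end{equation}
where $\sigma$ ranges over the permutations of $[d]$.

Let $T_y=\inf\{k\ge0:X_k=y\}$ and $V_x(m)=\#\{0\le k<m:X_k=x\}$. For the reference chain, put
\[
\thit=\max_{x,y}\EE_xT_y,\qquad \tcov=\max_x\EE_x\max_yT_y,\qquad \rho(x,y)=\sqrt{\EE_xT_y+\EE_yT_x}.
\]
Then $\rho$ is a metric, and its diameter $D$ satisfies $\thit\le D^2\le2\thit$. We use the occupation identity \cite[Chapter~2]{AF}: if $S$ is an integrable stopping time with $X_S=x$, then
\begin{equation}\label{eq:occ}
\EE_xV_x(S)=\pi(x)\EE_xS.
\end{equation}
In particular, for $x\neq y$ we have $\EE_xV_x(T_y)=\pi(x)\rho(x,y)^2$, and so $\rho(x,y)^2\ge1/\pi(x)$.

\paragraph{Separated trees.}
Fix $K=1024$. A \emph{separated tree} is a rooted tree whose nodes are nonempty subsets of $[d]$. Each internal node $A$ has $N_A\ge2$ children, which are subsets of $A$, and a scale $s_A>0$. In the metric $\rho$, we require that $\diam A\le Ks_A$, that distinct children be at distance at least $s_A$, and that each child have diameter at most $s_A/64$.

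The \emph{value} of the tree is the minimum, over root-to-leaf paths, of the sum of $s_A\sqrt{\ln N_A}$ over the internal nodes of the path. Let $F(B)$ be the supremum of the values of separated trees whose root is contained in $B$, and put $\Gamma=F([d])$. A node at depth $j$ has $s_A\le64^{-j}D$, so
\begin{equation}\label{eq:Gamma}
\Gamma\le2D\sqrt{\ln d}.
\end{equation}

\paragraph{Tilted processes.}
For $h:[d]\to[0,\infty)$ with $h(o)>0$, let $\PP^h_o$ be the law of the continuous-time process $Y$ that starts at $o$ and jumps from $x$ to $y$ at rate $P(x,y)h(y)/h(x)$. Jumps from a state to itself are recorded as part of the path. If $P$ is not reversible, we only use $h\equiv1$. When $h(x)>0$, define the local time and its inverse by
\[
L^h_x(s)=\frac1{\pi(x)h(x)^2}\int_0^s\one\{Y_u=x\}\,du,\qquad \tau^h_x(t)=\inf\{s:L^h_x(s)>t\}.
\]
For communicating states, let $R_h(x,y)$ be the expected local time at $x$, starting from $x$, before $y$ is hit. Put $\rho_h=\sqrt{R_h}$. By \eqref{eq:occ}, $\rho_1=\rho$.

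Suppose that $P$ is reversible. Then $\PP^h$ is reversible, and hence recurrent on the class of its initial state. Moreover, $R_h$ is the effective resistance for the conductances $c_h(x,y)=\pi(x)P(x,y)h(x)h(y)$. We write
\[
\Lap_hf(x)=\sum_yc_h(x,y)\big(f(y)-f(x)\big),\qquad \En_h(f,g)=-\sum_xg(x)\Lap_hf(x),
\]
so that $\En_h(f):=\En_h(f,f)=\frac12\sum_{x,y}c_h(x,y)(f(x)-f(y))^2$. We use three classical facts about connected networks \cite{AF,LP}.
\begin{itemize}
\item Dirichlet's principle: $1/R(x,y)$ is the least energy of a function with $f(x)-f(y)=1$.
\item Thomson's principle: $R(x,y)$ is the least energy of a unit flow from $x$ to $y$.
\item Foster's theorem: on $N$ vertices, $\sum_{\{x,y\}}c(x,y)R(x,y)=N-1$.
\end{itemize}

\section{Formal results}

\begin{theorem}[Upper bounds]\label{thm:ub}
Every irreducible reference satisfies
\begin{equation}\label{eq:ubgen}
\ms\lesssim\mrow+\thit\ln(d/\delta).
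\end{equation}
If it is also reversible, then
\[
\ms\lesssim\mrow+\tcov+\thit\ln(1/\delta).
\]
\end{theorem}

\begin{remark}
By \cite{DGPP}, every distribution $p$ on $d$ symbols satisfies
\begin{equation}\label{eq:DGPP}
n(p,\eps,\alpha,\alpha)\lesssim\frac{\sqrt{d\ln(1/\alpha)}+\ln(1/\alpha)}{\eps^2}\qquad(\alpha\le1/10).
\end{equation}
Hence, if $\pi_{(1)}\le\dots\le\pi_{(d)}$ are the stationary probabilities,
\begin{equation}\label{eq:rowexplicit}
\mrow\lesssim\max_{k\in[d]}\frac{\sqrt{d\ln(k/\delta)}+\ln(k/\delta)}{\pi_{(k)}\,\eps^2}.
\end{equation}
Section~\ref{sec:compare} shows that \eqref{eq:ubgen} and \eqref{eq:rowexplicit} already sharpen both terms of \eqref{eq:WK}.
\end{remark}

\begin{theorem}[Lower bounds]\label{thm:lb}
Every irreducible reversible reference satisfies
\[
\ms\gtrsim\mrow+\tcov+\thit\ln(1/\delta).
\]
Every irreducible reference satisfies $\thit\lesssim\ms$ and $\mrow\lesssim\ms+\thit\ln(d/\delta)$.
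\end{theorem}

\begin{remark}
The two theorems prove \eqref{eq:main}. Without reversibility, they give $\ms\asymp\mrow$ as soon as $\mrow$ exceeds a universal multiple of $\thit\ln(d/\delta)$. In the remaining non-reversible cases, they determine $\ms$ only up to a factor $O(\ln(d/\delta))$.
\end{remark}

\begin{corollary}[Random walks on graphs]\label{cor:graph}
Let $P$ be the simple random walk on a connected graph with edge set $E$ and degrees $2\le\Delta_1\le\dots\le\Delta_d$. For $\eps\le1/4$,
\[
\ms\asymp\frac{|E|}{\eps^2}\big(\xi+\sqrt\xi\big)+\tcov+\thit\ln\frac1\delta,\qquad\text{where }\ \xi=\max_{k\in[d]}\frac{\ln(k/\delta)}{\Delta_k}.
\]
\end{corollary}

The last theorem shows that reversibility cannot be dropped from \eqref{eq:main}.

\begin{theorem}[Testing without covering]\label{thm:example}
For infinitely many $d$, there is an ergodic $d$-state reference with
\[
\ms(P,1/4,1/10)\lesssim\frac{\tcov}{\sqrt{\ln\ln d}}.
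\]
\end{theorem}

\section{Overview of techniques}

\subsection{Upper bounds}
As in \cite{DDG,WK,CDL}, the tester passes the successors of each state to an iid tester. A false rejection can occur at any row, whereas one bad row suffices for a correct rejection. Only the type I errors therefore need to be summable, which explains the asymmetry in \eqref{eq:row}. A chaining argument shows that all visit counts are of the right order after $O(\Gamma^2+\thit\ln(1/\delta))$ steps.

\subsection{Lower bounds}
\paragraph{The row term.}
From an arbitrary Markov tester we extract one iid tester per row, by conditioning its decision on the samples of that row. These conditional expectations are Hoeffding projections \cite{Hoeffding}, and they are orthogonal after centering. Consequently, the type I errors of the $d$ extracted testers sum to $O(\delta)$. Thus the union bound over the rows loses only a constant factor.

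\paragraph{The cover time.}
We look for a chain that the tester accepts and that never visits some state. The row of that state can then be changed freely. Suppose that there are $N$ states at mutual distance at least $b$, with $b^2\ln N$ much larger than the length of the trajectory. A second moment argument shows that one of them can be deleted unnoticed.

Such a set need not exist, because the cover time may be spread over many scales. We therefore descend a separated tree. At each node we slightly reduce the weight of one child, chosen so that the tester does not notice. This enlarges the distances inside that child almost uniformly, and the enlargement makes up for the level of the tree just used. Eventually a deletion becomes possible.

Tilted walks of this kind were used by Li and Sznitman \cite{LS} to bound disconnection probabilities. Hiding a signal along a branch of a tree is a theme of \cite{ACHZ}.

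\section{Proofs}

Theorems~\ref{thm:ub} and~\ref{thm:lb} rest on two propositions, proved in Sections~\ref{sec:visits} and~\ref{sec:hide}.

\begin{proposition}[Visit counts]\label{prop:visits}
There is a universal constant $C$ with the following property. If $P$ is irreducible and $m\ge m_0:=C(\Gamma^2+\thit\ln(1/\delta))$, then from any initial state, with probability at least $1-\delta/2$,
\[
m\pi(x)/32\le V_x(m)\le32\,m\pi(x)\qquad\text{for all }x\in[d].
\]
\end{proposition}

\begin{proposition}[Hiding a state]\label{prop:hide}
Let $P$ be irreducible and reversible, let $m\ge1$, and let $\phi:[d]^{m+1}\to[0,1]$. Suppose that for every initial state $o$, the expectation of $\phi(X_0,\dots,X_m)$ is
\begin{itemize}
\item at least $9/10$ under $P$, and
\item at most $1/2$ under every $M$ for which some state is inaccessible from $o$.
\end{itemize}
Then $\Gamma^2\lesssim m+\thit$.
\end{proposition}

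Applying Proposition~\ref{prop:visits} with $\delta=1/10$ to successive blocks of the trajectory gives $\tcov\lesssim\Gamma^2+\thit$. Conversely, Proposition~\ref{prop:hide} applies with $m=\lceil10\tcov\rceil$ to the indicator that all states are visited. Since $\thit\le\tcov$, every reversible reference satisfies
\begin{equation}\label{eq:DLP}
\tcov\asymp\Gamma^2+\thit.
\end{equation}
This consequence is not new: it is a form of the theorem of Ding, Lee and Peres \cite{DLP}.

We use the following standard construction of a chain with matrix $M$. Attach to each state $i$ an infinite \emph{stack} of iid samples from $M(i,\cdot)$, with different stacks independent. At each visit to $i$, the chain moves to the first unused entry of that stack.

\subsection{Proof of Theorem~\ref{thm:ub}}

\paragraph{The testing procedure.}
Let $\sigma$ attain the minimum in \eqref{eq:row}, and let $n_i$ be the corresponding numerators. Let $\mathcal T_i$ be the majority vote of three independent runs of the iid test for row $i$. It uses $3n_i$ samples, and its type I and type II errors are at most $3\delta^2/\sigma(i)^2$ and $3\delta^2$. Take $m\ge\max\{m_0,96\,\mrow\}$. The tester accepts if and only if, for every $i$, we have $V_i(m)\ge3n_i$ and $\mathcal T_i$ accepts the first $3n_i$ successors of $i$.

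\paragraph{Completeness.}
By Proposition~\ref{prop:visits}, some visit count is too small with probability at most $\delta/2$. The probability that some $\mathcal T_i$ rejects the first $3n_i$ entries of its stack is at most $3\delta^2\sum_kk^{-2}\le\delta/2$.

\paragraph{Soundness.}
Suppose that row $i$ of $M$ is $\eps$-far from $P(i,\cdot)$. Acceptance requires $\mathcal T_i$ to accept the first $3n_i$ entries of stack $i$. This has probability at most $3\delta^2\le\delta$.

Hence $\ms\lesssim\mrow+m_0$. The two claims follow from \eqref{eq:Gamma} and \eqref{eq:DLP}. \qed

\subsection{Proof of Theorem~\ref{thm:lb}}

\paragraph{The hitting time.}
Let $m=\ms$ and fix a state $y$. Some point mass is at distance at least $1/2$ from $P(y,\cdot)$. We can therefore obtain an $\eps$-far matrix $M$ by replacing row $y$ with a distribution at distance exactly $1/2$ from it. From any initial state $x$, the trajectories of $P$ and $M$ can be coupled so that they agree with probability at least $\max\{2^{-m},\PP_x(T_y>m)\}$. Consequently,
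\begin{equation}\label{eq:twopoint}
2^{-m}\le2\delta,\qquad\max_{x,y}\PP_x(T_y>m)\le2\delta.
\end{equation}
The first inequality gives $m\gtrsim\ln(1/\delta)$. The second, with the Markov property, gives $\thit\le m/(1-2\delta)$.

Now let $P$ be reversible. By \cite[Lemma~10.2]{LP}, some state $y$ has $\EE_\pi T_y\ge\thit/2$. Let $Q$ be the restriction of $P$ to $[d]\setminus\{y\}$, and let $\lambda<1$ be its spectral radius. Since $Q$ is self-adjoint in $\ell^2(\pi)$,
\[
\frac{\thit}2\le\sum_{k\ge0}\langle\one,Q^k\one\rangle_\pi\le\frac1{1-\lambda}.
\]
If $\thit\ge4$, it follows that $\lambda\ge e^{-4/\thit}$. Also $\lambda^m\le\max_x\PP_x(T_y>m)\le2\delta$. Hence
\begin{equation}\label{eq:hitlb}
\ms\gtrsim\thit\ln(1/\delta).
\end{equation}
If $\thit<4$, then \eqref{eq:hitlb} follows from the first inequality in \eqref{eq:twopoint}.

\paragraph{The row term.}
Let $P$ be irreducible, and take a tester of length $m=\max\{\ms,\lceil m_0\rceil\}$. Let $U_i$ be the list of the first $k_i=\lfloor32m\pi(i)\rfloor$ entries of stack $i$. Simulate $m$ steps from state $1$ using only these lists. Reject if the simulation requests a missing entry, and otherwise run the tester. Let $\chi(U_1,\dots,U_d)\in[0,1]$ be the resulting conditional probability of rejection.

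Under $P$, Proposition~\ref{prop:visits} gives $\EE\chi\le3\delta/2\le0.15$. Under any $\eps$-far matrix, $\EE\chi\ge1-\delta$. Define $\chi_i(U_i)=\EE[\chi\mid U_i]$, where the other lists are drawn from the rows of $P$. Consider the iid test that rejects when $\chi_i>1/2$.

If $U_i$ is drawn from a distribution $\eps$-far from $P(i,\cdot)$, then the simulated matrix is $\eps$-far from $P$, and so $\EE(1-\chi_i)\le\delta$. The type II error is therefore at most $2\delta$. The type I error $\alpha_i$ is at most $0.3$ by Markov's inequality. Under $P$, the variables $\chi_i-\EE\chi$ are the projections of $\chi-\EE\chi$ onto mutually orthogonal subspaces. The inequalities of Chebyshev and Bessel give
\[
\sum_i\alpha_i\le\frac{\sum_i\Var\chi_i}{0.35^2}\le\frac{\Var\chi}{0.35^2}\le\frac{\EE\chi}{0.35^2}\le13\delta.
\]
Let $\sigma$ rank the $\alpha_i$ in decreasing order, so that $\alpha_i\le13\delta/\sigma(i)$. A majority vote over $65$ runs turns an error $\alpha\le0.3$ into one of at most $(4\alpha(1-\alpha))^{32}\le\alpha^4$. We have $\alpha_i^4\le0.3^3\cdot13\delta/\sigma(i)\le\delta/\sigma(i)$ and $(2\delta)^4\le\delta$. Thus $n(P(i,\cdot),\eps,\delta/\sigma(i),\delta)\le65k_i$ for every $i$, which proves
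\begin{equation}\label{eq:rowlb}
\mrow\lesssim\ms+\Gamma^2+\thit\ln(1/\delta).
\end{equation}
Together with \eqref{eq:Gamma}, this completes the claims about irreducible references.

\paragraph{The cover time.}
Let $P$ be reversible, and let $\phi$ be the acceptance probability of a tester of length $\ms$, as a function of the trajectory. Suppose that $x$ is inaccessible from $o$ under $M$. By changing row $x$, we can make $M$ $\eps$-far from $P$ without changing the law of the trajectory from $o$. The expectation of $\phi$ under this law is therefore at most $\delta$. Proposition~\ref{prop:hide} now gives $\Gamma^2\lesssim\ms+\thit\lesssim\ms$. Combining this with \eqref{eq:DLP}, \eqref{eq:hitlb} and \eqref{eq:rowlb} proves the theorem. \qed

\subsection{Proof of Proposition~\ref{prop:visits}}\label{sec:visits}

We work in continuous time with $h\equiv1$, and put $\eta=\delta/24$. Take the partitions, radii $r_j$ and labels $\ell_j$ of Lemma~\ref{lem:partition}, up to the first level at which all cells are singletons. Choose a representative in each cell, and let $o$ represent $[d]$. For a cell $A$ at level $j\ge1$ whose successive labels are $\ell_1,\dots,\ell_j$, set
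\[
w(A)=\prod_{k\le j}(2\ell_k)^{-2},\qquad u(A)=2r_{j-1}\sqrt{\ln\frac1{\eta w(A)}}.
\]
Since $\sum_\ell(2\ell)^{-2}<1/2$, the sum of $w(A)$ over all cells at all levels $j\ge1$ is at most $1$. Subadditivity of the square root and Lemma~\ref{lem:partition} give
\begin{align*}
U:=\max_x\sum_{j\ge1}u(A_j(x))
&\lesssim\max_x\sum_{j\ge1}r_j\Big(\sqrt{\ln(1/\eta)}+\sqrt j+\sum_{k\le j}\sqrt{\ln\ell_k(x)}\Big)\\
&\lesssim D\sqrt{\ln(1/\eta)}+\Gamma.
\end{align*}

Fix $b\ge U$. Apply Lemma~\ref{lem:local}(a), in both directions, to the representatives of each cell $A$ and of its parent. As thresholds, use $b$ plus or minus the partial sums of $u$ along the chain of cells leading to $A$. Each application fails with probability at most $\eta w(A)$. So with probability at least $1-2\eta$, for all $s$ and $x$,
\begin{equation}\label{eq:chain}
\sqrt{L_o(s)}\le b\ \Rightarrow\ \sqrt{L_x(s)}\le b+U,\qquad
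\sqrt{L_o(s)}>b\ \Rightarrow\ \sqrt{L_x(s)}>b-U.
\end{equation}
Now fix $s\ge36U^2$, and use \eqref{eq:chain} with $b=\sqrt s-2U$ and with $b=\sqrt s+U$. The identity $\sum_x\pi(x)L_x(s)=s$ forces $\sqrt s-2U<\sqrt{L_o(s)}\le\sqrt s+U$. Hence, with probability at least $1-4\eta$,
\[
s/4\le L_x(s)\le2s\qquad\text{for all }x.
\]

It remains to pass from local times to counts. Let $A$ be the first cell equal to $\{x\}$, and let $j$ be its level. Its parent contains another point, so $(2r_{j-1})^2\ge1/\pi(x)$. Thus $e^{-\pi(x)U^2}\le\eta w(A)$, and $\sum_xe^{-\pi(x)U^2}\le\eta$.

The number $J_x(s)$ of jumps made from $x$ by time $s$ equals $\Pi_x(\pi(x)L_x(s))$, where $\Pi_x$ is a Poisson process of rate one. By the Chernoff bounds, each of the events
\[
\Pi_x(\pi(x)s/4)<\pi(x)s/8,\qquad\Pi_x(2\pi(x)s)>4\pi(x)s
\]
has probability at most $e^{-\pi(x)s/32}\le e^{-\pi(x)U^2}$. So with probability at least $1-6\eta$, we have $\pi(x)s/8\le J_x(s)\le4\pi(x)s$ for all $x$.

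For $m\ge144U^2$, apply this at $s=m/4$ and at $s=8m$. Summing over $x$ shows that at most $m$ jumps occur by the first time, and at least $m$ by the second. Hence $J_x(m/4)\le V_x(m)\le J_x(8m)$ for all $x$, which gives the claimed bounds. The failure probability is at most $12\eta=\delta/2$. \qed

\subsection{Proof of Proposition~\ref{prop:hide}}\label{sec:hide}

\begin{definition}\label{def:cert}
Let $h>0$, $o\in[d]$ and $t>0$. The triple $(h,o,t)$ is \emph{$p$-certified} if there is a $[0,1]$-valued function $\psi$ of the path up to time $\tau^h_o(t)$ such that
\begin{itemize}
\item $\EE^h_o\psi\ge p$, and
\item $\EE^{h'}_o\psi\le1/2$ for every $h'\ge0$ that has $h'(o)>0$ and vanishes somewhere.
\end{itemize}
We call $\psi$ a \emph{certificate}.
\end{definition}

\paragraph{The first certificate.}
Put $t_0=100(m+\thit)$. We claim that $(1,o,t_0)$ is $0.89$-certified for every $o$. Let $\psi$ be $\phi$ evaluated on the jump chain if the $m$th jump occurs by time $\tau^1_o(t_0)$, and let $\psi=0$ otherwise.

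Apply \eqref{eq:occ} to the first visit to $o$ at or after step $m$. It shows that the local time at $o$ at the $m$th jump has mean $\EE_oV_o(m)/\pi(o)\le m+\thit$. By Markov's inequality, $\EE_o^1\psi\ge0.89$. If $h'$ vanishes somewhere, then under $\PP^{h'}_o$ either no jump ever occurs, or the jump chain is a Markov chain with an inaccessible state. In both cases $\EE^{h'}_o\psi\le1/2$.

\paragraph{Pruning the tree.}
Put $\Lambda=1000K$. It suffices to derive a contradiction from the assumption
\begin{equation}\label{eq:contra}
\Gamma/2-2\Lambda D\ge5000K\sqrt{t_0}.
\end{equation}
Take a separated tree of value at least $\Gamma/2$. Call an internal node at depth $j$ of this tree \emph{thin} if $\sqrt{\ln N_A}<4^j\Lambda$. Working down from the root, replace the subtree at each thin node by the subtree at one of its children.

The result is again a separated tree, because nodes are only replaced by subsets. Along any path, the value lost is at most $\sum_j64^{-j}D\cdot4^j\Lambda\le2\Lambda D$. Depths do not increase. So the pruned tree has value at least $5000K\sqrt{t_0}$, and each of its internal nodes at depth $j$ satisfies
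\begin{equation}\label{eq:thick}
\sqrt{\ln N_A}\ge4^j\Lambda.
\end{equation}
We work with this tree from now on. Let $\val(A)$ be the value of the subtree at $A$. For each internal node $A$, fix a set $S_A$ consisting of one point from each child. For $h>0$, let $\lambda_h(A)$ be the minimum of $\rho_h(y,z)/\rho(y,z)$ over distinct $y,z\in A$. Let $\osc_h(A)$ be the logarithm of the ratio of the maximum of this quantity to its minimum.

\paragraph{The induction.}
For every $j\ge0$, we construct an internal node $A_j$ at depth $j$, a function $h_j>0$ and a point $o_j\in S_{A_j}$ with the following properties.
\begin{enumerate}
\item[(i)] The triple $(h_j,o_j,t_j)$ is $p_j$-certified, where $\sqrt{t_j}=(2-2^{-j})\sqrt{t_0}$ and $p_j=0.8+0.09\cdot2^{-j}$.
\item[(ii)] Every internal node $B$ that lies $k\ge0$ generations below $A_j$ has $\osc_{h_j}(B)\le2^{-k-1}$.
\item[(iii)] $\Phi_j:=\lambda_{h_j}(A_j)\val(A_j)\ge5000K\sqrt{t_0}$.
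\end{enumerate}
Since the tree is finite, this is the desired contradiction. For $j=0$, take the root, $h_0\equiv1$ and any $o_0\in S_{A_0}$.

Given stage $j$, write
\[
N=N_{A_j},\qquad b=\lambda_{h_j}(A_j)\,s_{A_j},\qquad\beta=b\sqrt{\ln N}.
\]
By (ii), $\rho_{h_j}\le2\lambda_{h_j}(A_j)\rho$ on $A_j$. So in the metric $\rho_{h_j}$, the points of $S_{A_j}$ are $b$-separated and $A_j$ has diameter at most $2Kb$. Lemma~\ref{lem:delete} gives
\begin{equation}\label{eq:beta}
\beta\le40\sqrt{t_j}\le80\sqrt{t_0}.
\end{equation}
Apply Lemma~\ref{lem:tilt} to $S_{A_j}$. It provides a point $x\in S_{A_j}\setminus\{o_j\}$, a function $f$ and a number $a\le1/4$. By \eqref{eq:beta},
\begin{equation}\label{eq:a}
a=\frac{\beta}{7(\sqrt{t_j}+3K\beta)}\ge\frac{\beta}{2000K\sqrt{t_0}}.
\end{equation}
Let $h_{j+1}=h_j(1-af)$, and let $A_{j+1}$ be the child of $A_j$ that contains $x$. By the definition of the value,
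\begin{equation}\label{eq:remaining}
\lambda_{h_j}(A_j)\val(A_{j+1})\ge\Phi_j-\beta\ge4000K\sqrt{t_0}>0.
\end{equation}
In particular, $A_{j+1}$ is internal. Choose any $o_{j+1}\in S_{A_{j+1}}$.

\emph{Verification of (ii).}
Let $B$ be an internal node $k\ge0$ generations below $A_{j+1}$. Its $\rho_{h_j}$-diameter is at most $2b\cdot64^{-k-1}$, and $\sqrt{\En_{h_j}(f)}\le3/b$. By Lemma~\ref{lem:distort}, for any $x'\in B$ and distinct $y,z\in B$,
\begin{equation}\label{eq:distort}
\left|\ln\frac{(1-af(x'))\,\rho_{h_{j+1}}(y,z)}{\rho_{h_j}(y,z)}\right|\le24a\cdot64^{-k-1}\le\frac a2\,64^{-k}.
\end{equation}
Hence $\osc_{h_{j+1}}(B)\le2^{-k-2}+a\,64^{-k}\le2^{-k-1}$.

\emph{Verification of (iii).}
Use \eqref{eq:distort} with $B=A_{j+1}$ and $x'=x$. Since $f(x)=1$,
\[
\lambda_{h_{j+1}}(A_{j+1})\ge\frac{e^{-a/2}}{1-a}\,\lambda_{h_j}(A_j)\ge(1+a/2)\,\lambda_{h_j}(A_j).
\]
By \eqref{eq:a} and \eqref{eq:remaining}, $\frac a2(\Phi_j-\beta)\ge\beta$. Therefore $\Phi_{j+1}\ge(1+a/2)(\Phi_j-\beta)\ge\Phi_j$.

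\emph{Verification of (i).}
By Lemma~\ref{lem:tilt}, the triple $(h_{j+1},o_j,t_j)$ is $(p_j-3N^{-1/4})$-certified. We have $c_{h_{j+1}}\ge(1-a)^2c_{h_j}$, and both $o_j$ and $o_{j+1}$ lie in $A_j$. Dirichlet's principle, \eqref{eq:thick} and \eqref{eq:beta} give
\[
\rho_{h_{j+1}}(o_j,o_{j+1})\le3Kb\le\frac{240K\sqrt{t_0}}{4^j\Lambda}\le4^{-j-1}\sqrt{t_0}.
\]
Apply Lemma~\ref{lem:move} with $u=2^{-j-1}\sqrt{t_0}$ to pass to $(h_{j+1},o_{j+1},t_{j+1})$. The total loss at this stage is at most
\[
3\exp(-16^j\Lambda^2/4)+\exp(-4^{j+1})\le0.09\cdot2^{-j-1}=p_j-p_{j+1}.
\]
This completes the induction and the proof. \qed

\subsection{Proof of Corollary~\ref{cor:graph}}

Let $p$ be uniform on $\Delta\ge2$ symbols, and let $\alpha\le\delta$. We check that
\begin{equation}\label{eq:unif}
n(p,\eps,\alpha,\delta)\asymp\frac{\sqrt{\Delta\ln(1/\alpha)}+\ln(1/\alpha)}{\eps^2}.
\end{equation}
Merging all symbols outside the support of $p$ preserves distances from $p$, so the upper bound follows from \eqref{eq:DGPP}.

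For the lower bound we use Paninski's prior \cite{Paninski}; see also \cite{Kim}. Form $k=\lfloor\Delta/2\rfloor$ pairs of symbols. Give the members of each pair the masses $(1\pm4\eps)/\Delta$, with independent fair signs for different pairs. Every resulting distribution is at distance $4\eps k/\Delta>\eps$ from $p$. For $n$ samples, let $Z$ be the likelihood ratio of this mixture. With independent fair signs $z_1,\dots,z_k$,
\[
\EE_pZ^2=\EE\Big(1+\frac{32\eps^2}\Delta\sum_{j\le k}z_j\Big)^n\le\cosh\Big(\frac{32n\eps^2}{\Delta}\Big)^k\le\exp\min\Big\{16n\eps^2,\frac{256n^2\eps^4}\Delta\Big\}.
\]
If a test with errors $\alpha$ and $\delta$ exists, the Cauchy--Schwarz inequality gives $0.81\le\alpha\EE_pZ^2$. This proves \eqref{eq:unif}.

Finally, $\pi(i)=\Delta_i/(2|E|)$. Every permutation gives rank at least $k$ to one of the vertices $1,\dots,k$, so $\min_\sigma\max_i\ln(\sigma(i)/\delta)/\Delta_i=\xi$. Thus $\mrow\asymp|E|(\xi+\sqrt\xi)/\eps^2$, and \eqref{eq:main} finishes the proof. \qed

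\subsection{Proof of Theorem~\ref{thm:example}}

\paragraph{The chain.}
Let $H$ be a large integer, and put $q_k=H^{-10^k}$ for $1\le k\le H$. The states are the vertices of a rooted tree. For $1\le k\le H$, each vertex at depth $k-1$ has $H^2/q_k$ children. Each vertex at depth $H$ has one child, which is a leaf. The number $d_k$ of vertices at depth $k\le H$ is at most $H^{2k+10^{k+1}/9}$. It follows that
\[
d_kq_k^2\le H^{-6}\quad(1\le k\le H),\qquad\ln\ln d\lesssim H.
\]
Arrange the vertices cyclically in depth-first preorder, and let $v^+$ be the successor of $v$. From a vertex $v$ at depth $k\in[H]$, the chain \emph{skips} with probability $q_k$, meaning that it moves to the first vertex after the descendants of $v$. Otherwise it moves to $v^+$. From the root and from the leaves, it always moves to $v^+$.

A \emph{round} is an excursion from the root. Every round has length at most $d$, and the lengths $d$ and $d-1$ both occur. Hence the chain is ergodic.

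\paragraph{The cover time.}
Start at the root, and draw in advance a skip decision for each vertex and each round. Put $v_0$ equal to the root. For $k=1,\dots,H$, let $v_k$ be the first child of $v_{k-1}$ whose decision in round $k$ is to skip. Each choice fails with probability at most $e^{-H^2}$. If none fails, then the leaf below $v_H$ is not visited in the first $H$ rounds.

A given round misses a given vertex with probability at most $\sum_kq_k\le2H^{-10}$. By Markov's inequality, the first $H$ rounds have total length at least $Hd/2$, except with probability $4H^{-10}$. Hence $\tcov\ge Hd/4$.

\paragraph{The tester.}
Let $r=\lceil C\sqrt H\rceil\le H$, where $C$ is a large constant, and observe $(r+1)d$ steps. Reject if a transition forbidden by $P$ occurs. Otherwise the trajectory contains at least $r$ complete rounds. Reject if some vertex skips in two of the first $r$ rounds, and accept if none does. Under $P$, the rejection probability is at most $\sum_kd_kr^2q_k^2\le H^{-3}$.

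Suppose now that row $v$ of $M$ is $1/4$-far from $P(v,\cdot)$. Then $M(v,v^+)\le7/8$. Generate $r$ independent rounds under $M$, stopping each at its first forbidden transition, if there is one. Mark a round with a special symbol if it is stopped in this way. Otherwise, if it skips at $v$ or at an ancestor of $v$, mark it with that vertex.

An unmarked round must reach $v$ and then move to $v^+$. So each round is marked with probability at least $1/8$, and there are at most $H+1$ possible marks. Acceptance requires that no mark be repeated. Except with probability $e^{-r/64}$, at least $r/16$ rounds are marked. Given which rounds are marked, their marks are iid. By the birthday bound, $n$ such marks are distinct with probability at most $\exp(-n(n-1)/(2H+2))$.

For large $C$ and $H$, the acceptance probability is therefore at most $1/10$. We conclude that $\ms\lesssim d\sqrt H\lesssim\tcov/\sqrt{\ln\ln d}$. \qed

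\section{Auxiliary lemmas}

The first lemma is a continuous-time variant of the estimate in \cite{KKLV}.

\begin{lemma}[Two local times]\label{lem:local}
Let $x\ne y$.
\begin{enumerate}
\item[(a)] If $h>0$ and $a,u\ge0$, then from any initial state,
\[
\PP^h\Big(\exists s:\ \sqrt{L^h_x(s)}\le a,\ \sqrt{L^h_y(s)}>a+u\Big)\le e^{-u^2/R_h(x,y)}.
\]
\item[(b)] If $h\ge0$ and $h(x),h(y)>0$, then $\EE^h_xL^h_y(\tau^h_x(t))\le t$.
\end{enumerate}
\end{lemma}
\begin{proof}
Part (b) is trivial if $x$ and $y$ do not communicate, so assume that they do. Write $R=R_h(x,y)=R_h(y,x)$. Watched only on $\{x,y\}$, the process alternates between sojourns at $x$ and sojourns at $y$. By the strong Markov property, the local times gained in these sojourns are independent exponential variables of mean $R$.

The number $J$ of sojourns at $x$ completed within local time $a^2$ is thus Poisson with mean $a^2/R$. Starting from $x$, the local time at $y$ at time $\tau_x^h(a^2)$ is the sum of $J$ sojourns. Its mean is $a^2$, which proves (b).

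From any initial state, the local time gained at $y$ while $L^h_x\le a^2$ is at most the sum of $J+1$ sojourns. This sum has the law of $(R/2)\chi^2_{2+2J}$. By the Poisson representation of the noncentral chi-square distribution, this is the law of $\|(a,0)+\sqrt{R/2}\,W\|^2$, where $W$ is a standard Gaussian vector in $\mathbb R^2$. The probability in (a) is therefore at most $\PP(\|W\|^2>2u^2/R)=e^{-u^2/R}$.
\end{proof}

The next lemma is Talagrand's greedy partitioning argument \cite{Talagrand}, in the labelled form found in \cite[Chapter~6]{vH}.

\begin{lemma}[Labelled partitions]\label{lem:partition}
Let $r_j=256^{-j}D$. There are successively finer partitions of $[d]$, starting from $\{[d]\}$, and a numbering $1,2,\dots$ of the subcells of each cell, with the following property. If $A_j(x)$ is the cell of $x$ at level $j$ and $\ell_j(x)$ is its number, then
\[
\diam A_j(x)\le2r_j,\qquad\sum_{j\ge1}r_j\sqrt{\ln\ell_j(x)}\le4\Gamma.
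\]
\end{lemma}
\begin{proof}
Write $B(x,r)$ for the closed $\rho$-ball. To split a cell $A$ at level $j$, put $E_1=A$. While $E_\ell\ne\emptyset$, choose $x_\ell\in E_\ell$ to maximize $F(E_\ell\cap B(x_\ell,r_{j+2}))$, and call the maximum $v_\ell$. Subcell number $\ell$ is $E_\ell\cap B(x_\ell,r_{j+1})$, and $E_{\ell+1}$ is the rest of $E_\ell$. The numbers $v_\ell$ are nonincreasing.

The sets $E_i\cap B(x_i,r_{j+2})$, $i\le\ell$, are at mutual distance at least $s=r_{j+1}/2$ and have diameter at most $s/64$. Also $\diam A\le Ks$. For $\ell\ge2$, we may therefore attach nearly optimal separated trees inside these sets to the root $A$. This gives
\[
F(A)\ge\tfrac12r_{j+1}\sqrt{\ln\ell}+v_\ell.
\]
For $\ell=1$, the same inequality holds by monotonicity of $F$.

A cell at level $j+2$ inside subcell $\ell$ is contained in $E_\ell\cap B(x',r_{j+2})$ for some $x'\in E_\ell$. Its $F$-value is thus at most $v_\ell$. Hence, for every $x$,
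\[
\tfrac12r_{j+1}\sqrt{\ln\ell_{j+1}(x)}\le F(A_j(x))-F(A_{j+2}(x)).
\]
Summing over $j\ge0$ proves the claim.
\end{proof}

In the rest of this section, $P$ is reversible and $h>0$ is fixed. We omit $h$ from $L,\tau,c,\Lap$ and $\En$, and $\EE$ stands for $\EE^h_o$.

\begin{lemma}[Moving the base point]\label{lem:move}
Let $(h,o,t)$ be $p$-certified, let $o'\ne o$, and let $\sqrt{t'}=\sqrt t+u$ with $u>0$. Then $(h,o',t')$ is $(p-e^{-u^2/R_h(o,o')})$-certified.
\end{lemma}
\begin{proof}
Let $\psi$ be a certificate, and consider a path started at $o'$. If $\tau_o(t)\le\tau_{o'}(t')<\infty$, let $\psi'$ be $\psi$ applied to the part of the path that begins at the first visit to $o$. Otherwise let $\psi'=0$. Then $\psi'$ is determined by the path up to time $\tau_{o'}(t')$.

The strong Markov property and Lemma~\ref{lem:local}(a) give $\EE^h_{o'}\psi'\ge p-e^{-u^2/R_h(o,o')}$. Now let $h'$ vanish somewhere, with $h'(o')>0$. If $h'(o)=0$, then $\psi'=0$ almost surely. Otherwise the strong Markov property gives $\EE^{h'}_{o'}\psi'\le\EE^{h'}_o\psi\le1/2$.
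\end{proof}

\begin{lemma}[Likelihood ratios]\label{lem:LR}
Let $g\ge0$ satisfy $g(o)=1$, and let $\zeta\le\tau_o(t)$ be a stopping time. For the path up to time $\zeta$, the density of $\PP^{hg}_o$ with respect to $\PP^h_o$ is
\[
Z[g]=\one\{g(Y_s)>0\text{ for all }s\le\zeta\}\ g(Y_\zeta)\exp\Big(-\sum_{z:\,g(z)>0}\frac{\Lap g(z)}{g(z)}L_z(\zeta)\Big).
\]
In particular, $\EE Z[g]=1$.
\end{lemma}
\begin{proof}
By recurrence, $\zeta$ is almost surely finite under both laws. The density of a path is the product of the rates of its jumps, multiplied by the exponential of minus the integrated total jump rate. The tilt multiplies the rate from $z$ to $w$ by $g(w)/g(z)$, and these factors telescope along the path. It changes the total rate at $z$ by $\Lap g(z)/(g(z)\pi(z)h(z)^2)$, and the time spent at $z$ is $\pi(z)h(z)^2L_z(\zeta)$.
\end{proof}

For $S\subseteq[d]$ and $x\in S$, let $f_x(z)$ be the $\PP^h_z$-probability that the first point of $S$ visited is $x$. Then $\Lap f_x=0$ outside $S$, and $\sum_{x\in S}f_x=1$. For distinct $x,y\in S$, put
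\[
C_{xy}=\Lap f_x(y)=-\En(f_x,f_y).
\]
These numbers are nonnegative and symmetric, and
\[
C_x:=\sum_{y\in S\setminus\{x\}}C_{xy}=-\Lap f_x(x)=\En(f_x).
\]

\begin{lemma}[Points of small energy]\label{lem:foster}
Let $S\ni o$ consist of $N\ge4$ points at mutual $\rho_h$-distance at least $b$. Then the set $G=\{x\in S\setminus\{o\}:C_x\le8/b^2\}$ has at least $N/2$ elements.
\end{lemma}
\begin{proof}
The extension of least energy of a function $v$ on $S$ is $\sum_xv(x)f_x$. Its energy is $\frac12\sum_{x\neq y}C_{xy}(v(x)-v(y))^2$. By Dirichlet's principle, the network on $S$ with conductances $C_{xy}$ therefore has effective resistances $R_h$. Foster's theorem gives $\sum_xC_x\le2(N-1)/b^2$. So fewer than $N/4$ points have $C_x>8/b^2$, and $|G|\ge3N/4-1\ge N/2$.
\end{proof}

\begin{lemma}[Deleting a state]\label{lem:delete}
Let $(h,o,t)$ be $p$-certified with $p>0.7$. If $S\ni o$ consists of $N\ge10^4$ points at mutual $\rho_h$-distance at least $b$, then $b\sqrt{\ln N}\le40\sqrt t$.
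\end{lemma}
\begin{proof}
Suppose that $b^2\ln N>1600t$. Take $\zeta=\tau_o(t)$ and the set $G$ of Lemma~\ref{lem:foster}. For $x\in G$, put
\begin{equation}\label{eq:W}
W_x=\sum_{y\in S\setminus\{x\}}C_{xy}L_y(\zeta).
\end{equation}
The path ends at $o\in S$. From a zero of $1-f_x$, the next point of $S$ visited is almost surely $x$. So the path avoids the zeros of $1-f_x$ exactly when it avoids $x$, and Lemma~\ref{lem:LR} gives
\[
Z_x:=Z[1-f_x]=\one\{x\text{ is not visited by time }\zeta\}\,e^{W_x}.
\]
Let $x,y\in G$ be distinct. If neither is visited, then $L_x(\zeta)=L_y(\zeta)=0$. The same reasoning therefore gives $Z_xZ_y=Z[1-f_x-f_y]$, and so $\EE Z_xZ_y=1$.

Let $\widetilde Z_x=Z_x\one\{W_x\le\frac12\ln N\}$. Since $1-f_x=1$ on $S\setminus\{x\}$, local times at these points have the same normalization for $h$ and for $h(1-f_x)$. By Lemma~\ref{lem:local}(b), the mean of $W_x$ under $\PP_o^{h(1-f_x)}$ is at most $C_xt\le8t/b^2$. Markov's inequality gives
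\[
\EE\widetilde Z_x=\PP_o^{h(1-f_x)}\big(W_x\le\tfrac12\ln N\big)\ge1-\frac{16t}{b^2\ln N}\ge0.99.
\]
Also $\EE\widetilde Z_x^2\le\sqrt N$, and $\EE\widetilde Z_x\widetilde Z_y\le1$ for $x\ne y$. So the average $\bar Z$ of $\widetilde Z_x$ over $G$ satisfies
\[
\EE(\bar Z-1)^2\le\big(1+2/\sqrt N\big)-2\cdot0.99+1\le0.04.
\]
Let $\psi$ be a certificate. Each function $h(1-f_x)$ vanishes at $x$, so
\[
\frac12\ge\frac1{|G|}\sum_{x\in G}\EE_o^{h(1-f_x)}\psi\ge\EE[\bar Z\psi]\ge p-0.2.
\]
This contradicts $p>0.7$.
\end{proof}

\begin{lemma}[An unnoticed tilt]\label{lem:tilt}
Let $(h,o,t)$ be $p$-certified. Let $S\ni o$ consist of $N\ge4$ points whose mutual $\rho_h$-distances lie in $[b,2Kb]$. Put
\[
\beta=b\sqrt{\ln N},\qquad a=\frac{\beta}{7(\sqrt t+3K\beta)}\le\frac14.
\]
Then there are $x\in S\setminus\{o\}$ and $f:[d]\to[0,1]$, with $f(x)=1$ and $\En(f)\le8/b^2$, such that $(h(1-af),o,t)$ is $(p-3N^{-1/4})$-certified.
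\end{lemma}
\begin{proof}
Let $\sqrt{t'}=\sqrt t+3K\beta$, and put $\zeta=\tau_o(t)\wedge\min_{y\in S}\tau_y(t')$. Then $Y_\zeta\in S$, and $L_y(\zeta)\le t'$ for every $y\in S$. By Lemma~\ref{lem:local}(a),
\[
\PP^h_o(\zeta<\tau_o(t))\le N\cdot N^{-9/4}\le1/N.
\]
Take the set $G$ of Lemma~\ref{lem:foster}, and define $W_x$ by \eqref{eq:W} with this $\zeta$. For $x\in G$, Lemma~\ref{lem:LR} gives
\[
Z_x:=Z[1-af_x]=(1-af_x(Y_\zeta))\exp\Big(aW_x-\frac a{1-a}C_xL_x(\zeta)\Big).
\]
For distinct $x,y\in G$, the functions $(1-af_x)(1-af_y)$ and $1-af_x-af_y$ agree on $S$. Comparing exponents, we find
\[
Z_xZ_y=Z[1-af_x-af_y]\,\exp\Big(-\frac{a^2}{1-a}C_{xy}\big(L_x(\zeta)+L_y(\zeta)\big)\Big).
\]
Hence $\EE Z_xZ_y\le1$. Likewise, $(1-af_x)^2$ and $1-(2a-a^2)f_x$ agree on $S$, and
\[
Z_x^2=Z[1-(2a-a^2)f_x]\,\exp\Big(a^2W_x+\frac{a^2}{(1-a)^2}C_xL_x(\zeta)\Big).
\]
Hence $\EE Z_x^2\le\exp(3a^2C_xt')\le N^{24/49}\le\sqrt N$.

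The average $\bar Z$ of $Z_x$ over $G$ thus has mean $1$ and variance at most $2/\sqrt N$. Let $\psi$ be a certificate. The variable $\psi\one\{\zeta=\tau_o(t)\}$ is determined by the path up to time $\zeta$, so
\[
\frac1{|G|}\sum_{x\in G}\EE^{h(1-af_x)}_o\psi\ge\EE\big[\bar Z\psi\one\{\zeta=\tau_o(t)\}\big]\ge p-\frac1N-\frac{\sqrt2}{N^{1/4}}\ge p-\frac3{N^{1/4}}.
\]
Choose $x\in G$ whose term is at least the average, and put $f=f_x$. Since $f(o)=0$, the tilt does not change the stopping rule $\tau_o(t)$. The second requirement of Definition~\ref{def:cert} does not involve $h$. So the same $\psi$ certifies the new triple.
\end{proof}

The last lemma says that, on a small set, a tilt acts on distances almost as a dilation.

\begin{lemma}[Distortion]\label{lem:distort}
Let $f:[d]\to[0,1]$, $0<a\le1/4$ and $g=1-af$. For $B\subseteq[d]$, put $\omega=\sqrt{\En(f)}\,\diam_{\rho_h}B$. Then for all $x,y,z\in B$ with $y\ne z$,
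\[
\left|\ln\frac{g(x)\,\rho_{hg}(y,z)}{\rho_h(y,z)}\right|\le4a\omega.
\]
\end{lemma}
\begin{proof}
Let $R=R_h(y,z)$. Let $v:[d]\to[0,1]$ satisfy $v(y)=1$, $v(z)=0$, and $\Lap v=0$ elsewhere, so that $\En(v)=1/R$. For a function $\varphi$, write $\nabla\varphi(u,w)=\varphi(u)-\varphi(w)$ and $\bar\varphi(u,w)=(\varphi(u)+\varphi(w))/2$. Then $\nu=\frac R2c\,(\nabla v)^2$ is a probability measure on ordered pairs of states.

Take $\varphi=|f-f(y)|$, so that $\En(\varphi)\le\En(f)$. The product $\varphi v$ vanishes at both $y$ and $z$, and therefore $\En(v,\varphi v)=0$. We have $\nabla(\varphi v)=\bar\varphi\nabla v+\bar v\nabla\varphi$ and $0\le\bar v\le1$. By the Cauchy--Schwarz inequality,
\[
\int\bar\varphi\,d\nu\le R\sqrt{\En(v)\En(\varphi)}\le\sqrt{R\,\En(f)}\le\omega.
\]
Both $g(u)/g(y)$ and its inverse are at most $1+\frac43a\varphi(u)\le\frac43$. It follows that
\[
\Big(\frac{g(u)g(w)}{g(y)^2}\Big)^{\pm1}\le1+4a\bar\varphi(u,w).
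\]
In the network $c_{hg}$, apply Dirichlet's principle to $v$ and Thomson's principle to the unit flow $Rc\nabla v$. This gives
\begin{align*}
\frac1{R_{hg}(y,z)}&\le\frac1R\int g(u)g(w)\,d\nu\le\frac{g(y)^2}R(1+4a\omega),\\
R_{hg}(y,z)&\le R\int\frac{d\nu}{g(u)g(w)}\le\frac R{g(y)^2}(1+4a\omega).
\end{align*}
Hence $|\ln(g(y)\rho_{hg}(y,z)/\rho_h(y,z))|\le2a\omega$. Finally, Dirichlet's principle gives $|f(x)-f(y)|\le\omega$, so $|\ln(g(x)/g(y))|\le\frac43a\omega$.
\end{proof}

\section{Computational complexity}

The tester makes one pass over the trajectory and at most $3d$ calls to iid testers. To design it, one obtains $\pi$ and $\thit$ from linear systems. For a reversible reference, $\tcov$ can be approximated within a constant factor in deterministic polynomial time \cite{DLP}.

Given the iid sample sizes, the minimization in \eqref{eq:row} reduces to sorting. For a candidate value $m$, let $k_i$ be the largest $k\in[d]$ with $n(P(i,\cdot),\eps,\delta/k,\delta)\le m\pi(i)$, or $0$ if there is none. Then $\mrow\le m$ exactly when, for every $j$, the $j$th smallest $k_i$ is at least $j$.

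\section{Comparison with existing work}\label{sec:compare}

\paragraph{Bounds in terms of the mixing time.}
For an ergodic chain, the fundamental matrix identity \cite[Chapter~2]{AF} and submultiplicativity of the distance between rows give
\[
\pi(y)\EE_xT_y=\sum_{k\ge0}\big(P^k(y,y)-P^k(x,y)\big)\le\sum_{k\ge0}2^{-\lfloor k/\tmix\rfloor}=2\tmix.
\]
So \eqref{eq:ubgen} and \eqref{eq:rowexplicit} imply, with or without reversibility,
\begin{equation}\label{eq:coarse}
\ms\lesssim\frac1{\pimin}\left(\frac{\sqrt{d\ln(d/\delta)}+\ln(d/\delta)}{\eps^2}+\tmix\ln\frac d\delta\right).
\end{equation}
Both terms are attained, logarithms included. The first is attained on the complete graph, by Corollary~\ref{cor:graph}. For the second, consider the chain that moves to a uniformly random state with probability $\eta$ and otherwise stays in place. It has $\tmix\asymp1/\eta$, $\thit=d/\eta$ and $\tcov\asymp d\ln d/\eta$. Theorem~\ref{thm:lb} gives $\ms\gtrsim d\,\tmix\ln(d/\delta)$, which strengthens the lower bound $\tilde\Omega(d\,\tmix)$ of \cite{WK}.

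\paragraph{Bounds for a given reference.}
For $\delta=1/10$ and $\eps\le1/4$, Corollary~\ref{cor:graph} and the classical orders of the cover times \cite{AF,LP} give the following rates.
\begin{center}
\begin{tabular}{ll}
\hline
Graph on $d$ vertices & Order of $\ms$\\
\hline
Cycle & $d^2+d\ln d/\eps^2$\\
Two-dimensional torus & $d\ln^2d+d\ln d/\eps^2$\\
Hypercube & $d\ln d/\eps^2$\\
Complete graph & $d^{3/2}\sqrt{\ln d}/\eps^2$\\
\hline
\end{tabular}
\end{center}

The gain over both earlier upper bounds can be polynomial. Join a cycle and a wheel, each on $d/2$ vertices, by one edge, and take $\eps=d^{-1/2}$. Then $\pimin\asymp1/d$, and both $\tmix$ and $\tcov$ are of order $d^2$. The bounds of \cite{WK}, including the instance-specific one, are at least of order $d^3$. The hub of the wheel needs $k\gtrsim\sqrt d/\eps^2$ samples, so the $k$-cover time used in \cite{CDL} is at least of order $d^{5/2}$. Corollary~\ref{cor:graph} gives $\ms\asymp d^2\ln d$.

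\end{document}
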